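\documentclass[runningheads]{llncs}
\usepackage{amsmath,amsfonts}
\spnewtheorem{observation}{Observation}{\bfseries}{\itshape}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tuple}[1]{\langle #1 \rangle}

\title{Merging Three or More Sequences Needs More Comparators than Merging Two}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Bounds for Multiway Merging Networks}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Karpi\'nski and Piotr\'ow encode cardinality constraints with networks that merge $m$ sorted sequences at once. We ask how small such networks can be when $m$ is fixed and the total length $N$ grows. For two sequences the answer is known to be $(\frac12+o(1))N\log N$ comparators. We prove that $m$ sequences need at least $0.81(1-1/m)N\log N$ comparators, so three sequences are already harder than two. A second argument gives a coefficient that tends to $1$ as $m$ grows. Thus, for large constant $m$, merging needs nearly as many comparators as the information bound for sorting. This argument also covers larger sorters. For large $m$, the standard CNF encoding of any merger has at least $2.94\,N\log N$ clauses, whatever the sizes of its sorters. Finally, a probabilistic construction shows that $1.91\,N\log N$ comparators suffice for every fixed $m$.
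\end{abstract}

\section{Introduction}

A common way to pass a constraint $x_1+\dots+x_n<k$ to a SAT-solver is to build a network that selects the $k$ largest inputs and to translate its components into clauses \cite{abio,codish}. The size of the formula is then governed by the merging steps of the network.

Karpi\'nski and Piotr\'ow \cite{kp} proposed to merge $m$ sorted columns in one step and to allow sorters with more than two inputs. Their main constructions are two mergers for $m=4$. The odd-even one has at most $k\log k+O(k)$ comparators and $k$ sorters with four inputs. The $4$-wise one is encoded with $k\log k+O(k)$ variables. Logarithms written $\log$ are binary.

We study how far the leading coefficients of such mergers can be lowered. Counting inputs does not help, since $m$ columns with $N$ elements in total can be interleaved in at most $m^N$ ways. The question is whether a fixed number of further columns affects the leading term at all.

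\vspace{0.1cm}
\noindent{\bf Related work:} Batcher \cite{batcher} merges two columns with $\frac12N\log N+O(N)$ comparators. After earlier lower bounds \cite{yao,pv}, Miltersen, Paterson and Tarui \cite{mpt} proved that the coefficient $\frac12$ is optimal. Multiway mergers are constructed in \cite{lee,gao,shi,kp,kp19}. To our knowledge, no lower bound with a coefficient above $\frac12$ was known for any fixed $m$. Sorting networks need $(1.12-o(1))N\log N$ comparators \cite{kahale}, but they must handle far more inputs.

Repeating Batcher's merger gives the coefficient $\frac56$ for $m=3$, and $\frac12\log m$ if $m$ is a power of two. Leighton and Plaxton \cite{lp} sort all but a superpolynomially small fraction of permutations in depth about $7.44\log N$. By a union bound over binary inputs, this gives the coefficient $3.72$ for every fixed $m$.

\vspace{0.1cm}
\noindent{\bf Our contribution:} Let $m$ be fixed and $N$ large. For mergers of $m$ columns of equal length we prove the following.
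\begin{enumerate}
\item At least $0.81(1-1/m)N\log N$ comparators are needed. The coefficient is $0.54$ for three columns and exceeds $0.6$ for four.
\item Given $R$ and $\varepsilon>0$, for large $m$ every merger built from sorters with at most $R$ inputs needs $(2-\varepsilon)N\log_RN$ variables. For comparator networks the coefficient of this lower bound therefore tends to $1$, twice the value for two columns. With sorters of any sizes, $2.94\,N\log N$ clauses are needed for large $m$.
\item For every fixed $m$, $1.91\,N\log N$ comparators suffice.
\end{enumerate}
All three results hold for the mergers defined in \cite{kp}, with $k$ in place of $N$. Variables and clauses always refer to the standard encoding of sorters. Tailor-made clauses and encodings that do not come from networks, such as those of \cite{kps}, are outside our model.

For the lower bounds we slide the columns against each other and view every wire as a function of the $m$ shifts. Shifted inputs go back to \cite{pv}. An input wire follows a single shift, whereas almost every output follows the average of all shifts. The network must make this change at each of about $\log N$ scales, and we bound the progress of one sorter summed over all scales.

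\vspace{0.1cm}
\noindent{\bf Structure of the paper:} Section~\ref{sec:pre} defines the networks and the shifted inputs. Sections~\ref{sec:few} and~\ref{sec:many} prove the two lower bounds, and Section~\ref{sec:upper} gives the construction. Section~\ref{sec:comp} applies the results to the mergers of \cite{kp}, and Section~\ref{sec:concl} lists what remains open.

\section{Preliminaries}\label{sec:pre}

A sequence is \emph{sorted} if it is non-increasing. It is \emph{top $k$ sorted} if it begins with its $k$ largest elements in sorted order.

\begin{definition}[networks]
An \emph{$r$-sorter} has $r$ inputs and returns them sorted. A \emph{comparator} is a $2$-sorter. A \emph{network} is an acyclic circuit of sorters in which every wire either enters exactly one sorter or is an output. The outputs are listed in a fixed order.
\end{definition}

The \emph{standard encoding} of an $r$-sorter has $r$ auxiliary variables and $2^r-1$ clauses \cite{kp}. We may pad the input of a network with a smallest element $\bot$. The routes of the padding do not depend on the other inputs, so these wires can be deleted, which only shrinks the sorters.

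\begin{definition}[mergers]
An \emph{$(m,n)$-merger} is a network that sorts every input made of $m$ sorted columns of length $n$. We write $N=mn$.

The two kinds of \emph{merger of order $k$} in \cite{kp} must return a top $k$ sorted sequence. An \emph{$m$-odd-even merger} receives $m$ top $k$ sorted columns, which we assume to have length at least $\lfloor k/m\rfloor$. An \emph{$m$-wise merger} receives sorted columns of lengths $\min(c,\lfloor k/i\rfloor)$, $1\le i\le m$, whose rows are also sorted. Here $c\ge k/m$.
\end{definition}

Throughout, $m\ge2$ is fixed and $o(1)$ refers to $n\to\infty$. Let $\rho=n/\log n$ and $\Omega=[0,\rho]^m$. The symbol $\E$ denotes the average over $\Omega$.

\begin{definition}[heights]
For $a\in\Omega$, give an $(m,n)$-merger the columns $\tuple{a_i-1,\dots,a_i-n}$, $1\le i\le m$. The \emph{height} $h_v(a)$ of a wire $v$ is the value that it carries. We write $\bar a=(a_1+\dots+a_m)/m$.
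\end{definition}

Each height is obtained from the inputs by minima and maxima. It is therefore piecewise affine, and $|h_v(a)-h_v(a')|\le\|a-a'\|_\infty$. For almost every $a$ the inputs are distinct and $\nabla h_v(a)$ is the $i$-th unit vector, where $i$ is the column of the element on $v$.

Call the $j$-th output \emph{central} if $m(\rho+1)<j<m(n-\rho-1)$. All but $o(N)$ outputs are central.

\begin{observation}\label{obs:central}
If the $j$-th output $v$ is central, then $|h_v-(\bar a-j/m)|\le1$ on $\Omega$.
\end{observation}

\begin{proof}
By continuity we may assume that the inputs are distinct. Let $c_i$ count the elements of column $i$ that are at least $h_v(a)$. These counts sum to $j$ and differ by at most $\rho+1$, so none of them is $0$ or $n$. Hence $c_i=\lfloor a_i-h_v(a)\rfloor$. Now average over $i$. \qed
\end{proof}

As a point of comparison, we record the extension of the bound of \cite{mpt} to larger sorters. The use of entropy follows that paper.

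\begin{observation}\label{obs:base}
The sizes $r_1,r_2,\dots$ of the sorters of an $(m,n)$-merger satisfy $\sum_j r_j\log r_j\ge(1-o(1))N\log N$.
\end{observation}

\begin{proof}
For uniform $a\in\Omega$ the variable $h_v(a)-\bar a$ has a bounded density. Its differential entropy is $\log\rho-O(1)$ for an input, at most $1$ for a central output, and at most $\log(2\rho)$ for every wire. So the total entropy falls by at least $(1-o(1))N\log N$.

The inputs and the outputs of an $r$-sorter have the same average density. The entropy of this mixture is at least the average entropy of the inputs, and at most the average entropy of the outputs plus $\log r$. Thus the sorter lowers the total by at most $r\log r$. \qed
\end{proof}

\section{Merging Three or More Columns}\label{sec:few}

In this section all sorters are comparators. Let $H$ be the Sobolev space $H^1(\Omega)$ with the inner product $\tuple{F,G}=\E[FG+\nabla F\cdot\nabla G]$ and the corresponding norm. For a Lipschitz function $h$ and a scale $T>0$ put
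\[
K_T(h)=\min_{F\in H}\ \E\bigl[T^{-2}(h-F)^2+|\nabla F|^2\bigr],
\qquad
\Phi(h)=\int_1^\rho K_T(h)\,\frac{dT}{T}.
\]
This is the quadratic $K$-functional of interpolation theory. It measures the squared slope of $h$ when details smaller than $T$ are ignored. The minimizer depends linearly on $h$, so $K_T$ and $\Phi$ are quadratic forms.

\begin{lemma}\label{lma:ends}
Every input has $\Phi(h_v)\ge\ln\rho-4$. Every wire has $\Phi(h_v)\le\ln\rho$, and every central output has $\Phi(h_v)\le\frac1m\ln\rho+\frac12$.
\end{lemma}

\begin{proof}
The choice $F=h_v$ gives $K_T(h_v)\le1$. For a central output, the choice $F=\bar a-j/m$ gives $K_T(h_v)\le T^{-2}+1/m$.

Let $h$ be the height of an input in column $i$, and let $\chi=\min(1,a_i/T,(\rho-a_i)/T)$. For every $F\in H$, integration by parts gives
\begin{align*}
\E|\nabla F|^2&\ge\E[2\chi\,\partial_iF-\chi^2]
=\E[2\chi-\chi^2+2(h-F)\,\partial_i\chi]\\
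&\ge\E\chi-T^2\,\E(\partial_i\chi)^2-T^{-2}\,\E(h-F)^2 .
\end{align*}
We have $\chi=1$ outside a fraction $2T/\rho$ of $\Omega$, so $K_T(h)\ge1-4T/\rho$. It remains to integrate the three estimates. \qed
\end{proof}

A comparator keeps the sum of two heights and replaces their difference by its absolute value. The next lemma bounds the effect of this folding, with no dependence on the dimension. Its proof uses exponential weights in the manner of Agmon \cite{agmon}. Fractional Sobolev norms of $d$ and $|d|$ have been compared before in \cite{mn}. Define
\[
\omega(x)=\begin{cases}
(1-e^{-x})^2 & \text{if } 0\le x\le\ln2,\\[2pt]
\frac1{12}\,e^{-s}(7+5s+s^2) & \text{if } x=\ln2+s,\ s>0.
\end{cases}
\]

\begin{lemma}\label{lma:fold}
If $d$ is Lipschitz and $|\nabla d|\le1$ almost everywhere, then
\[
K_T(d)-K_T(|d|)\le\E\,\omega(|d|/T).
\]
\end{lemma}

\begin{proof}
By rescaling both $\Omega$ and $d$ we may assume that $T=1$. Write $x=|d|$, and let $F$ be the minimizer for $K_1(x)$. Then for every $U\in H$,
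\begin{equation}\label{eq:min}
\tuple{F,U}=\E[xU],\qquad
\E\bigl[(x-U)^2+|\nabla U|^2\bigr]=K_1(x)+\|U-F\|^2 .
\end{equation}

Let $H_0$ be the span of the functions $\chi(x)\psi$, where $\psi\in H$ and $\chi$ is locally Lipschitz with $\chi(0)=0$. If $U\in H_0$, then $\tilde U=\mathrm{sign}(d)\,U$ belongs to $H$, because it is obtained by applying the odd extension of each $\chi$ to $d$. Almost everywhere, $|d-\tilde U|=|x-U|$ and $|\nabla\tilde U|=|\nabla U|$. Hence $K_1(d)\le K_1(x)+\|U-F\|^2$. Let $\varphi$ be the component of $F$ orthogonal to $H_0$. Taking the infimum over $U$ and using \eqref{eq:min}, we get
\begin{equation}\label{eq:phi}
K_1(d)-K_1(x)\le\|\varphi\|^2=\tuple{F,\varphi}=\E[x\varphi].
\end{equation}

Define three functions of $x$ by
\[
(q,G,\gamma)=\begin{cases}
(e^x-1,\ e^{2x},\ 1) & \text{if } x\le\ln2,\\
(1+s/2,\ 4e^{s},\ 1/2) & \text{if } x=\ln2+s,\ s>0.
\end{cases}
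\]
The functions $q$ and $G$ are locally Lipschitz, with $q(0)=0$, $G(0)=1$ and $G'=2\gamma G$. So both $x-q(x)$ and $(G(x)-1)\varphi$ lie in $H_0$ and are orthogonal to $\varphi$. With $z=\nabla x\cdot\nabla\varphi$, these two facts read
\[
\E[x\varphi]=\E[q\varphi+(q'-1)z],\qquad
\|\varphi\|^2=\E\bigl[G(\varphi^2+2\gamma\varphi z+|\nabla\varphi|^2)\bigr].
\]
By \eqref{eq:phi} we have $\|\varphi\|^2=2\E[x\varphi]-\|\varphi\|^2$. Substitute the two identities, use $z^2\le|\nabla\varphi|^2$, and put $y=\varphi+\gamma z$. The result is
\[
\|\varphi\|^2\le\E\bigl[\,2qy-Gy^2+2(q'-1-\gamma q)z-G(1-\gamma^2)z^2\,\bigr].
\]
The first two terms sum to at most $q^2/G$. For $x\le\ln2$ the last two terms vanish, and $q^2/G=\omega(x)$. For $x=\ln2+s$ we have $q'-1-\gamma q=-(1+s/4)$. Maximizing over $z$ then bounds the integrand by
\[
\frac{(1+s/2)^2+\frac43(1+s/4)^2}{4e^s}=\omega(x).
\]
Together with \eqref{eq:phi}, this proves the lemma. \qed
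\end{proof}

\begin{lemma}\label{lma:comp}
A comparator with inputs $u,v$ and outputs $u',v'$ satisfies
\[
\Phi(h_u)+\Phi(h_v)-\Phi(h_{u'})-\Phi(h_{v'})\le0.853 .
\]
\end{lemma}

\begin{proof}
Let $\sigma=(h_u+h_v)/\sqrt2$ and $d=(h_u-h_v)/\sqrt2$. Gradients of heights are unit coordinate vectors, so $|\nabla d|\le1$. Since $\Phi$ is a quadratic form, its sum is $\Phi(\sigma)+\Phi(d)$ over the inputs and $\Phi(\sigma)+\Phi(|d|)$ over the outputs. By Lemma~\ref{lma:fold} the difference is at most
\[
\E\int_0^\infty\omega(|d|/T)\,\frac{dT}T\ \le\ \int_0^\infty\frac{\omega(x)}x\,dx .
\]
Write $c=\ln2$. The integral over $[0,c]$ is an alternating series with decreasing terms, so it is at most
\[
\frac{c^2}2-\frac{c^3}3+\frac{7c^4}{48}-\frac{c^5}{20}+\frac{31c^6}{2160}<0.157 .
\]
For the rest, use $7+5s+s^2=(s+c)(s+5-c)+(7-5c+c^2)$ and the exponential integral $E_1(c)=\int_c^\infty e^{-x}x^{-1}dx=0.3786\ldots$ The integral over $[c,\infty)$ equals
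\[
\tfrac1{12}\bigl(6-c+2(7-5c+c^2)E_1(c)\bigr)<0.696 .
\]
The two bounds add up to $0.853$. \qed
\end{proof}

\begin{theorem}\label{thm:few}
Let $\kappa=(\ln2)/0.853>0.812$. For fixed $m$, every $(m,n)$-merger made of comparators has at least $(\kappa(1-1/m)-o(1))N\log N$ of them.
\end{theorem}

\begin{proof}
By Lemma~\ref{lma:ends}, the sum of $\Phi$ over the inputs exceeds the sum over the outputs by at least $(1-1/m-o(1))N\ln N$. By Lemma~\ref{lma:comp}, each comparator accounts for at most $0.853$ of this difference. \qed
\end{proof}

\section{Merging Many Columns}\label{sec:many}

We now allow sorters of all sizes and assume that $m\ge16$. The new potential measures how evenly a wire draws its element from the $m$ columns when the shifts vary over a small region.

For $1\le T\le\rho$ and $y\in\Omega_T=[T/2,\rho-T/2]^m$, the \emph{window} $(y,T)$ is the cube with centre $y$ and side $T$. Let $\E_{y,T}$ denote expectation under the density $\prod_i\frac2T\cos^2(\pi(a_i-y_i)/T)$ on this cube. For every $f\ge0$,
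\begin{equation}\label{eq:avg}
\rho^{-m}\int_{\Omega_T}\E_{y,T}f\,dy\le\E f .
\end{equation}

\begin{observation}\label{obs:bessel}
Every Lipschitz $f$ satisfies $|\E_{y,T}\nabla f|^2\le4\pi^2T^{-2}\,\E_{y,T}f^2$.
\end{observation}

\begin{proof}
Integration by parts gives $\E_{y,T}\partial_if=\E_{y,T}[f\xi_i]$ with $\xi_i=\frac{2\pi}T\tan(\pi(a_i-y_i)/T)$. The $\xi_i$ are orthogonal and have second moment $4\pi^2/T^2$. Apply Bessel's inequality. \qed
\end{proof}

For a wire $v$, the vector $p_v=\E_{y,T}\nabla h_v$ is a probability distribution on the columns. For such a distribution $p$ let
\[
\psi(p)=c_m-\sum_{i=1}^m\Bigl(p(i)+\frac1m\Bigr)\ln\Bigl(p(i)+\frac1m\Bigr),
\]
where $c_m$ makes $\psi$ vanish at the unit vectors. Then $c_m\ge-\ln m$, so $\psi$ is at least $\ln(m/4)$ at the uniform distribution. It is concave, and hence non-negative. Define
\[
\Psi(v)=\int_1^\rho\rho^{-m}\int_{\Omega_T}\psi(p_v)\,dy\,\frac{dT}T .
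\]

\begin{lemma}\label{lma:ends2}
Every input has $\Psi(v)=0$. Every central output has $\Psi(v)\ge\ln(m/4)\ln\rho-O_m(1)$.
\end{lemma}

\begin{proof}
For an input, $p_v$ is a unit vector. For a central output, Observations~\ref{obs:central} and~\ref{obs:bessel} place $p_v$ within distance $2\pi/T$ of the uniform distribution. Thus $\psi(p_v)\ge\ln(m/4)-O_m(1/T)$. Moreover $\Omega_T$ has relative volume at least $1-mT/\rho$. Now integrate. \qed
\end{proof}

Wires that stay very close to each other must have similar distributions, so a sorter gains little by mixing them. To make this precise when the close pairs change with $a$, we fuse nearby heights by the convex clustering map of \cite{hocking}.

\begin{lemma}\label{lma:fuse}
For $b\ge1$ and $\delta>0$ there is a Lipschitz map $F:\mathbb{R}^b\to\mathbb{R}^b$ with the following properties, where $C_v=\{u:F_u(x)=F_v(x)\}$.
\begin{enumerate}
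\item $|F_v(x)-x_v|\le\min(b\delta,\ \max x-\min x)$.
\item If $|x_u-x_v|\le\delta$, then $u\in C_v$.
\item $F_v(x)$ is the average of $x_u$ over $u\in C_v$, plus an integer multiple of $\delta$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $F(x)$ minimize $\frac12|F-x|^2+\delta\sum_{u<v}|F_u-F_v|$. This is the proximal map of a convex function, so it is Lipschitz. The optimality condition is
\[
x_v-F_v=\delta\sum_us_{vu},
\]
where $s_{vu}=-s_{uv}\in[-1,1]$, and $s_{vu}=1$ whenever $F_v>F_u$. This gives the bound $b\delta$. Also every $F_v$ lies in $[\min x,\max x]$, since otherwise truncating $F$ to this interval would lower the objective. This proves (1).

If $F_v>F_u$, then $s_{vw}\ge s_{uw}$ for all $w$, with a difference of $1$ for $w=u$ and for $w=v$. Hence $x_v-x_u>2\delta$, which proves (2). For (3), average the optimality condition over $C_v$. The terms inside $C_v$ cancel. \qed
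\end{proof}

\begin{lemma}\label{lma:sorter}
The sum of $\Psi$ over the outputs of an $r$-sorter exceeds the sum over its inputs by at most $\frac12\,r\ln r\,\ln m+O(r^5\ln\ln m)$. The implied constant is absolute.
\end{lemma}

\begin{proof}
Let $\eta=1/\ln m$. For an input $v$ of the sorter and $a\in\Omega$, let $\nu_v(t)$ be the number of its inputs $u$ with $|h_u(a)-h_v(a)|\le t$. We first bound the increase of $\sum\psi$ in one window $(y,T)$. Put $\delta=\eta T/\sqrt m$.

Order the inputs by their heights at $y$, and cut this list into \emph{groups} at every gap larger than $2T$. Inside the window a height differs from its value at $y$ by at most $T/2$. So different groups stay more than $T$ apart, and each group is sent to a fixed set of outputs. The spread $\Delta(a)$ of the heights in a group is at most $2rT$.

Consider a group of $b$ inputs, and let $\bar p$ be the average of their distributions. The corresponding outputs have the same average. By concavity, the increase for this group is at most $b\psi(\bar p)-\sum_v\psi(p_v)=\sum_vD(p_v)$, where
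\[
D(p)=\sum_iB_i(p(i)),\qquad
B_i(t)=\Bigl(t+\frac1m\Bigr)\ln\frac{t+1/m}{\bar p(i)+1/m}-(t-\bar p(i)).
\]
For $t\ge0$ we have $0<B_i''\le m$, and both $B_i$ and $B_i'$ vanish at $\bar p(i)$. Hence $(B_i')^2\le2mB_i$. By Taylor's formula, for all $t,t'\ge0$,
\begin{align*}
B_i(t)&\le B_i(t')+\sqrt{2mB_i(t')}\,|t-t'|+\frac m2(t-t')^2\\
&\le(1+\eta)B_i(t')+\frac m\eta(t-t')^2 .
\end{align*}
Apply Lemma~\ref{lma:fuse} to the heights of the group, obtaining functions $F_v(a)$ and sets $C_v(a)$. By property (3), $\nabla F_v$ is almost everywhere the average of $\nabla h_u$ over $u\in C_v$. So $\tilde p_v=\E_{y,T}\nabla F_v$ is a distribution, and
\begin{equation}\label{eq:split}
D(p_v)\le(1+\eta)D(\tilde p_v)+\frac m\eta\,|p_v-\tilde p_v|^2 .
\end{equation}

We bound the two terms separately. Let $g(a)$ be the average of $\nabla h_u(a)$ over the group. Then $\E_{y,T}\,g=\bar p$, and $\partial_iF_v\le(b/|C_v|)\,g_i$ for each $i$. Two applications of the log-sum inequality give
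\[
D(\tilde p_v)\le\sum_i\tilde p_v(i)\ln\frac{\tilde p_v(i)}{\bar p(i)}
\le\E_{y,T}\sum_i\partial_iF_v\,\ln\frac{\partial_iF_v}{g_i}
\le\E_{y,T}\ln\frac b{|C_v|}.
\]
Here $b\le\nu_v(2rT)$. Every input within $\delta$ of $v$ is in the group of $v$, so $|C_v|\ge\nu_v(\delta)$ by property (2). Therefore
\begin{equation}\label{eq:main}
D(\tilde p_v)\le\E_{y,T}\bigl[\ln\nu_v(2rT)-\ln\nu_v(\eta T/\sqrt m)\bigr].
\end{equation}

For the second term, apply Observation~\ref{obs:bessel} to $h_v-F_v$, whose absolute value is at most $\min(r\delta,\Delta)$. The spread $\Delta$ is zero or one of the distances $\Delta_{uw}=|h_u-h_w|$ between inputs of the sorter. Hence
\begin{equation}\label{eq:err}
\frac m\eta|p_v-\tilde p_v|^2\le\frac{4\pi^2}\eta\,\E_{y,T}\sum_{u<w:\ \Delta_{uw}\le2rT}\min\Bigl(r^2\eta^2,\ \frac{m\Delta_{uw}^2}{T^2}\Bigr).
\end{equation}

The functions under the expectations in \eqref{eq:main} and \eqref{eq:err} are non-negative and do not depend on $y$. By \eqref{eq:avg} it is enough to integrate them against $dT/T$ for a fixed $a$.

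The function $\ln\nu_v$ is a non-decreasing step function with total rise at most $\ln r$. Each step is counted in \eqref{eq:main} over an interval of $\ln T$ of length $\ln(2r\sqrt m/\eta)$. In \eqref{eq:err}, each summand has integral at most $r^2\eta^2(\ln(2\sqrt m/\eta)+\frac12)=O(r^2\eta)$. Summing \eqref{eq:split} over the $r$ inputs, we find that the total increase is at most
\[
(1+\eta)\,r\ln r\,\ln(2r\sqrt m/\eta)+O(r^5)=\tfrac12\,r\ln r\,\ln m+O(r^5\ln\ln m),
\]
as claimed. \qed
\end{proof}

\begin{theorem}\label{thm:many}
For every $R\ge2$ and $\varepsilon>0$ there is $m_0$ such that, for each $m\ge m_0$ and all sufficiently large $n$, every $(m,n)$-merger has the following properties.
\begin{enumerate}
\item If its sorters have at most $R$ inputs, then its standard encoding has at least $(2-\varepsilon)N\log_RN$ variables. For $R=2$ this means at least $(1-\varepsilon/2)N\log N$ comparators.
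\item Whatever the sizes of its sorters, its standard encoding has at least $(\frac{14}{3\log3}-\varepsilon)N\log N$ clauses. Here $\frac{14}{3\log3}>2.944$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $r_1,r_2,\dots$ be the sizes of the sorters and let $\theta=\ln\ln m/\ln m$. Since $\Psi\ge0$, Lemmas~\ref{lma:ends2} and~\ref{lma:sorter} give an absolute constant $A$ such that
\[
\sum_j\bigl(r_j\log r_j+A\theta r_j^5\bigr)\ge(2-A\theta-o(1))N\log N .
\]
For (1), the $j$-th term is at most $r_j(\log R+A\theta R^4)$. For (2), the ratio $r\log r/(2^r-1)$ is largest at $r=3$, and $r^5/(2^r-1)$ is bounded. So the $j$-th term is at most $(2^{r_j}-1)(\frac37\log3+O(\theta))$. Finally, $\theta\to0$ as $m\to\infty$. \qed
\end{proof}

\section{A Merging Network for Any Fixed Number of Columns}\label{sec:upper}

A merger has only polynomially many binary inputs, so a random network with a very small failure probability handles all of them. We use the butterfly tournament of Leighton and Plaxton \cite{lp} in short stages, each followed by a cheap clean-up. We analyse it with a test function of the kind used for polar codes \cite{hau}.

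The \emph{butterfly} on $2^\ell$ wires applies a butterfly to each half and then compares outputs with equal indices. It has $\ell2^{\ell-1}$ comparators. Suppose that its inputs are independent bits, each equal to $1$ with probability $p$. Then its $j$-th output is $1$ with probability $f_j(p)$, where the $f_j$ are the $2^\ell$ compositions of $\ell$ maps, each of which is $x^2$ or $2x-x^2$. Every $f_j$ is an increasing bijection of $[0,1]$. Let $\lambda=5/6$.

\begin{lemma}\label{lma:polar}
For every $p$, the average of $\min(f_j(p),1-f_j(p))$ over $j$ is at most $\lambda^\ell$.
\end{lemma}

\begin{proof}
Let $\phi(x)=(x(1-x))^{2/3}$. Since $\min(x,1-x)\le2\phi(x)\le1$, it suffices to show that $\phi(x^2)+\phi(2x-x^2)\le2\lambda\phi(x)$. With $u=x(1+x)$ and $v=(1-x)(2-x)$, this says that $s=u^{2/3}+v^{2/3}$ is at most $5/3$.

Put $t=x(1-x)\in[0,\frac14]$ and $w=uv=2t+t^2$. Then
\[
s^3-3w^{2/3}s=u^2+v^2=4-12t+2t^2 .
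\]
The left side increases with $s$ for $s\ge1$, so it suffices to check that
\[
5w^{2/3}-\tfrac{17}{27}-12t+2t^2\le0 .
\]
For every $\alpha>0$ we have $w^{2/3}\le(2w/\alpha+\alpha^2)/3$. The choices $\alpha=\frac12,\frac23,\frac45$ bound the last expression by
\[
\tfrac{26}3t^2+\tfrac43t-\tfrac{23}{108},\qquad
7t^2-2t+\tfrac19,\qquad
\tfrac{37}6t^2-\tfrac{11}3t+\tfrac{59}{135}.
\]
These convex functions are negative at both ends of $[0,0.09]$, $[0.09,0.2]$ and $[0.2,0.25]$, respectively. \qed
\end{proof}

\begin{lemma}\label{lma:family}
For every set of $N^{O(1)}$ binary sequences of length $N$ there is a network that sorts all of them with at most $(\frac1{2\log(6/5)}+o(1))N\log N$ comparators.
\end{lemma}

\begin{proof}
Let $L=\lceil\log^2N\rceil$ and $\ell=\lceil\log^{1/3}N\rceil$. By padding we may assume that $2^\ell L^2$ divides $N$. We describe a random network that fails on any fixed binary input with probability smaller than every inverse power of $N$. A union bound then proves the lemma. To sort $t$ positions we always use Batcher's network with $O(t\log^2t)$ comparators \cite{batcher}.

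A sequence has \emph{disorder at most $W$} if it consists of ones, then a middle part of length at most $W$, then zeros. Sorting a set of positions does not change these leading ones and trailing zeros. We start with $W=N$ and repeat the following stage while $W\ge2^{4\ell}$.

\emph{Step 1.} Let $M$ be the least multiple of $2^\ell$ with $M\ge WL$. Cut the sequence into segments of length $M$, the last possibly shorter. Sort the positions within distance $W$ of each cut. This costs $O(N)$ comparators. If the middle part crossed a cut, the whole sequence is now sorted. In either case, all segments before a certain one contain only ones, and all segments after it contain only zeros.

\emph{Step 2.} Permute each segment at random, split it into groups of $2^\ell$ wires, and apply a butterfly to each group. Within the segment, list all $j$-th outputs together, in increasing order of $f_j^{-1}(1/2)$. This costs $N\ell/2$ comparators.

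Let the exceptional segment have length $M'$ and a fraction $p$ of ones. Let $z$ be the sorted sequence that, in this segment, has ones exactly at the outputs with $f_j(p)\ge1/2$, and agrees with ours elsewhere. The input of one group is within total variation distance $4^\ell/M'$ of independent bits. By Lemma~\ref{lma:polar}, the expected number of positions that differ from $z$ is at most $M\lambda^\ell+4^\ell\le2M\lambda^\ell$.

A transposition in the random permutation changes this number by at most $2$. By Maurey's inequality \cite{maurey}, such a function exceeds its mean by $t$ with probability $e^{-\Omega(t^2/M)}$. Since $M\lambda^{2\ell}\ge L$, at most $E=\lceil3M\lambda^\ell\rceil$ positions differ from $z$, except with probability $e^{-\Omega(L)}$.

\emph{Step 3.} Cut the sequence into blocks of length $EL^2$, adding the remainder to the last block. Permute each block at random, split it into groups of $L^2$ wires, and sort each group. Mark the first $L$ and the last $L$ positions of every group. Then sort all $2N/L$ marked positions together. This costs $O(N(\log\log N)^2)$ comparators.

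Choose a block $\beta$ such that $z$ has only ones before it and only zeros after it. In any other block, at most a fraction $L^{-2}$ of the values are wrong. A group there receives $L$ or more wrong values with probability at most $\binom{L^2}{L}L^{-2L}\le1/L!$. If this never happens, sorting the groups puts all wrong values outside $\beta$ in marked positions. There are at most $E$ of them, and every block has at least $E$ marked positions. So after the marked positions are sorted, only $\beta$ and its two neighbours can differ from $z$.

The disorder is now at most $4EL^2=O(WL^3\lambda^\ell)$, and we take this as the new $W$. Since $\log L=o(\ell)$, there are at most $(1+o(1))\log N/(\ell\log(1/\lambda))$ stages. Each costs $(1+o(1))N\ell/2$ comparators.

Once $W<2^{4\ell}$, we sort consecutive intervals of length $2^{4\ell+1}$, and then the same intervals shifted by half their length. This completes the sorting with $O(N\ell^2)=o(N\log N)$ comparators. The total failure probability is $N^{O(1)}e^{-\Omega(L)}$. \qed
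\end{proof}

\begin{theorem}\label{thm:upper}
For fixed $m$ and large $n$ there is an $(m,n)$-merger with at most $1.91\,N\log N$ comparators. For fixed $m$ and large $k$ there are $m$-odd-even and $m$-wise mergers of order $k$ with at most $1.91\,k\log k$ comparators.
\end{theorem}

\begin{proof}
By the 0-1 principle it suffices to consider binary inputs. An $(m,n)$-merger has $(n+1)^m$ of them, and $1/(2\log(6/5))<1.901$. So Lemma~\ref{lma:family} gives the first claim.

For order $k$, only the first $k$ entries of each column need to be merged. Let $P=\lceil k/\log k\rceil$ and group these entries by their row number modulo $P$. Sort each group, using $O_m(k(\log\log k)^2)$ comparators in total. Keep the largest $\lceil k/P\rceil+m$ wires of each group, or the whole group if it is smaller. Apply Lemma~\ref{lma:family} to the at most $(1+o(1))k$ kept wires, and list all other wires after them.

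If the merged entries contain at most $k$ ones, each group has at most $k/P+m$ of them. So all these ones are kept and come out first. If there are more than $k$, the first $k$ outputs are ones by monotonicity. \qed
\end{proof}

\section{Comparison of Merging Networks}\label{sec:comp}

Table~\ref{tbl} collects the bounds for comparator networks.

\begin{table}
\centering\setlength{\tabcolsep}{6pt}
\begin{tabular}{|c|c|c|c|}\hline
columns & earlier lower bound & lower bound now & upper bound\\\hline
$2$ & $0.5$ & $0.5$ & $0.5$\\
$3$ & $0.5$ & $0.54$ & $5/6$\\
$4$ & $0.5$ & $0.609$ & $1$\\
$16$ & $0.5$ & $0.76$ & $1.91$ (earlier $2$)\\
large constant & $0.5$ & $1-\varepsilon$ & $1.91$ (earlier $3.72$)\\\hline
\end{tabular}
\vspace{6pt}
\caption{The coefficient of $N\log N$ in the number of comparators.}\label{tbl}
\end{table}

\begin{corollary}\label{crly}
Observation~\ref{obs:base} and Theorems~\ref{thm:few} and~\ref{thm:many} hold for $m$-odd-even and $m$-wise mergers of order $k$, with $k$ in place of $N$.
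\end{corollary}

\begin{proof}
Take $m$ sorted columns of length $n=\lfloor k/m\rfloor$ and sort their rows with $O_m(k)$ comparators. The columns stay sorted. Pad them with $\bot$ and apply the given merger. Since $mn\le k$, the original elements come out sorted. Deleting the padding leaves an $(m,n)$-merger with $N=k-O(m)$. \qed
\end{proof}

The $4$-odd-even merger of \cite{kp} becomes a network of at most $k\log k+O(k)$ comparators when its $4$-sorters are expanded. By Corollary~\ref{crly}, no redesign with comparators can lower this coefficient from $1$ to $0.6$. In particular, four columns cannot be merged at the price of two.

Now allow sorters with at most four inputs, as in the $4$-wise merger. Sorters with $2$, $3$ and $4$ inputs can be replaced by $1$, $3$ and $5$ comparators, that is, by at most $5/4$ comparators per variable. So for large $k$, Theorem~\ref{thm:few} gives at least $0.649(1-1/m)\,k\log k$ variables. For every $m\ge5$ this exceeds the bound $\frac12k\log k$ of Observation~\ref{obs:base}. By Theorem~\ref{thm:many}, the coefficient can be raised to $1-\varepsilon$ for large $m$. For $m=4$ with such sorters, our theorems do not improve on Observation~\ref{obs:base}, and the optimal coefficient remains between $\frac12$ and the value $1$ attained in \cite{kp}.

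\section{Conclusions}\label{sec:concl}

The number of columns affects the leading term in the size of a merging network. The least number of comparators already grows by a constant factor from two columns to three. For a large constant number of columns it is now determined within a factor smaller than two.

The bounds do not match for any $m\ge3$, and they concern large inputs only. In particular, the construction of Section~\ref{sec:upper} is not meant for practical sizes. We do not know whether repeated use of Batcher's merger is asymptotically optimal for three or four columns, or whether $\kappa$ can be replaced by $1$ in Theorem~\ref{thm:few}. A version of Lemma~\ref{lma:fold} that treats a $4$-sorter directly might also narrow the gap for the $4$-wise merger.

\end{document}
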